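\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\Z{\mathcal{Z}}
\def\<{\langle}
\def\>{\rangle}
\def\opt{\mathrm{opt}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}

\begin{document}

\title{A compression lower bound for doubly nonnegative relaxations of assignment and cardinality problems with independent random costs}
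\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RNNAL method of Hou, Tang and Toh solves doubly nonnegative (DNN) relaxations by storing a thin factor in place of the matrix variable. We determine, up to logarithmic factors, how much this or any other representation fixed in advance can save on two families of binary quadratic programs: choosing $k$ out of $n$ variables with $\sqrt n\le k\le n/2$, and quadratic assignment with $n=k^2$ variables. In both, the cost coefficients are i.i.d., centered and subgaussian. Let $d_*=n^3/k^2$. With high probability, a fixed family of matrices of doubling dimension $d\in[k,d_*]$ attains at most a fraction $O((d/d_*)^{1/6}\log^{1/2}(2+d_*/d))$ of the DNN optimum. This covers low-rank matrices, low-rank plus sparse matrices, and all polynomial parametrizations of bounded degree. A Burer--Monteiro factor on a subset of the rows matches the exponent $1/6$. For matrices of rank $r\le(n/k)^2$, the attainable fraction is $(rk^2/n^2)^{1/4}$ up to logarithmic factors. For assignment, a constant fraction of the optimum therefore requires rank $\Omega(n)$ and $\Omega(n^2)$ parameters. The proof rests on an entropy bound of order $k\epsilon^{-3}\log n+\epsilon^{-4}$ for the normalized feasible set.
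\end{abstract}

\bigskip
\noindent{\bf keywords:} doubly nonnegative programming, low-rank factorization, lower bounds, metric entropy, quadratic assignment
\\[5pt]
{\bf Mathematics subject classification: 90C20, 90C22, 60G15, 41A46}

\section{Introduction}

\subsection{Binary quadratic programs with random costs}

This paper concerns problems of the form
\begin{equation}\label{BQP}
\max\left\{x^\top Gx:\ Ax=b,\ x\in\{0,1\}^n\right\},\tag{BQP}
\end{equation}
where $G\in\S^n$. These are the mixed-binary quadratic programs of \cite{HTT} in which every variable is binary and there are no complementarity constraints. We treat two systems $Ax=b$, each with an integer parameter $k$:
\begin{itemize}
\item[(C)] the cardinality constraint $e^\top x=k$, where $\sqrt n\le k\le n/2$;
\item[(A)] the assignment constraints, where $n=k^2$ and $x$ is a vectorized $k\times k$ matrix whose row and column sums equal one.
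\end{itemize}

\begin{assumption}\label{ass}
The system $Ax=b$ is of type {\rm(C)} or {\rm(A)}. The entries $G_{ij}$, $i\le j$, are independent copies of a fixed subgaussian random variable with mean zero and variance one.
\end{assumption}

Adding $\mu$ to every entry of $G$ adds $\mu k^2$ to the objective, both in \eqref{BQP} and in its relaxation. Centering thus leaves the solutions unchanged, and all objective values below are measured from this baseline. Case (C) includes the equality-constrained knapsack model of \cite[Section 6.4]{HTT} with unit weights and capacity $k$. Case (A) is the quadratic assignment problem (QAP) in Lawler's form. Costs of the product form $D\otimes W$ do not satisfy Assumption~\ref{ass}.

\subsection{Doubly nonnegative relaxation}

The DNN relaxation of \eqref{BQP}, in the formulation of \cite{Bomze} used in \cite{HTT}, is
\begin{equation}\label{DNN}
\opt:=\max\{\<G,X\>:\ X\in\D\},\tag{DNN}
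\end{equation}
where
\[
\D:=\left\{X\in\S^n:\ Ax=b,\ AX=bx^\top,\ X\succeq xx^\top,\ X\ge0,\ \text{with } x=\diag(X)\right\}.
\]
In both cases, every $X\in\D$ satisfies $\tr X=k$ and $Xe=kx$. Hence its entries sum to $k^2$, and $X$ has the same rank as the lifted matrix $[1,x^\top;x,X]$.

\subsection{Low-rank factorization and other formats}

Problem \eqref{DNN} has on the order of $n^2$ unknowns. The RNNAL method of Hou, Tang and Toh \cite{HTT} reduces this number to $nr$ through the Burer--Monteiro (BM) factorization \cite{BM} $X=RR^\top$, with $R$ in the variety
\[
\mathcal M_r=\{R\in\R^{n\times r}:\ AR=be_1^\top,\ \diag(RR^\top)=Re_1\}.
\]
The savings they report vary widely. Knapsack instances with $n=10000$ and large capacity finish with $r=202$, while the QAP instance {\tt tai35a} with $n=1225$ finishes with $r=703$. They observe that QAP solutions tend to have high rank. This leads to two questions. How many columns does the factor need? When it needs many, would a different representation, such as low-rank plus sparse, restore the savings?

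The closest earlier results on ranks concern the Max-Cut relaxation, which always has a solution of rank at most $\sqrt{2n}$ \cite{Barvinok,Pataki}. Bhardwaj and Narayanan \cite{BN} proved a lower bound of order $(n/\log^3n)^{1/7}$ on the optimal rank for dense random graphs. Esfandiari and Hajiaghayi \cite{EH} showed that the rank has order $n^{2/5}$ for Gaussian costs. For sparse PCA, Krauthgamer, Nadler and Vilenchik \cite{KNV} excluded rank-one solutions in a certain regime. Like these works, we compare the optimum with the best value in a restricted family. Nonnegativity and randomness do not by themselves force high rank: Chen \cite{Chen} proved that the DNN relaxation of a Gaussian standard quadratic program has a rank-one solution with high probability.

To address the second question, we call any set $\cR\subseteq\S^n$ chosen before $G$ is drawn a \emph{format}, and put
\[
\val(\cR):=\sup\{\<G,X\>:\ X\in\D\cap\cR\}.
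\]
The point $X\in\cR$ may depend on $G$ in any way. We measure a format by its doubling dimension, which we call its \emph{size}. A polynomial parametrization of bounded degree with $m$ real parameters has size $O(m)$, and an arbitrary decoder of $m$-bit strings has size at most $m$; see Subsection~\ref{sec-formats}.

\subsection{Metric entropy of the feasible set}

Write $\|X\|_1=\sum_{i,j}|X_{ij}|$. Our upper bounds on $\val(\cR)$ use only the inclusion $\D/k\subseteq\K_k$, where
\[
\K_\kappa:=\{X\in\S^n_+:\ \tr X\le1,\ \|X\|_1\le\kappa\}.
\]
Sets of this kind also arise in sparse PCA. For a related body with additional linear inequalities, Neykov \cite[Lemma G.2]{Neykov} obtained the entropy bound $O(k\epsilon^{-2}\log(2+n/k)+k\epsilon^{-4}\log(2/\epsilon))$. His argument approximates a matrix by one of rank $s\approx\epsilon^{-2}$ supported on about $ks$ coordinates. Del Pia and Zhou \cite{DZ} bound $\sum_i\sqrt{X_{ii}}$ by order $\sqrt{ks}$ at rank $s$, which corresponds to the same support size. Combining a support of size $ks$ with the operator norm of a random submatrix says nothing once $ks\ge n$, which for QAP happens already at rank $\sqrt n$.

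We show that the range can instead be approximated by $O(s)$ vectors with about $k\sqrt s$ nonzeros each, provided that different vectors may have different supports. This lowers the term $k\epsilon^{-4}$ to $k\epsilon^{-3}$, up to a logarithm. The idea of counting low-rank matrices through sparse bases comes from Golovnev, Regev and Weinstein \cite{GRW}, who use exact zeros. Matrices in $\K_\kappa$ need not have any zeros, and may have full rank.

\subsection{Summary of our contributions}

Define
\[
r_*:=(n/k)^2,\qquad d_*:=nr_*=n^3/k^2,\qquad L(u):=\log(2+u).
\]
Under Assumption~\ref{ass}, each of the following holds with high probability.
\begin{enumerate}
\item A given format of size $d\in[k,d_*]$ attains at most a fraction $O((d/d_*)^{1/6}L^{1/2}(d_*/d))$ of $\opt$. If $d$ is also at least a constant multiple of $k\log n$, a BM factor supported on a fixed subset of the rows attains a fraction $\Omega((d/(d_*\log n))^{1/6})$ (Theorem~\ref{thm-format}). Thus no format improves on such factors by more than logarithmic terms.
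\item Matrices of rank $r\le r_*$ attain at most a fraction $O((r/r_*)^{1/4}L^{3/2}(r_*/r))$. If $r$ is also at least a constant multiple of $\log n$, they attain $\Omega((r/(r_*\log n))^{1/4})$ (Theorem~\ref{thm-rank}).
\item An RNNAL iterate that has relative primal residual at most $\tau\le1/12$ and attains a constant fraction of $\opt$ has $\Omega(\min\{r_*,\tau^{-2}\})$ columns. This also holds for the slack-variable reformulation in \cite{HTT} (Corollary~\ref{cor-rnnal}).
\item Suppose that $k\le2\sqrt n$, as in QAP, and that the costs have a density. Then the solution of \eqref{DNN} is unique and is not a matrix of rank $o(n)$ plus one with $o(n^2)$ nonzeros. Its rank and nullity are both $\Omega(n)$, and it has $\Omega(n^2)$ zero entries and $\Omega(n^2)$ positive entries (Corollary~\ref{cor-structure}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec-prelim} fixes notation and computes the sizes of common formats. Section~\ref{sec-geom} proves the entropy bound. Section~\ref{sec-constr} constructs feasible solutions of large value. Section~\ref{sec-main} combines the two to prove the main results, and Section~\ref{sec-concl} lists what remains open.

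\section{Notations and preliminaries}\label{sec-prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, $e$ for the all-ones vector, and $e_i$ for a coordinate vector. The symbol $\oplus$ forms block-diagonal matrices. The set of positive semidefinite matrices of rank at most $r$ is $\cL_r$. For $T\subseteq\S^n$, the entropy $\cH(T,\epsilon)$ is the logarithm of the least number of closed Frobenius balls of radius $\epsilon$, with arbitrary centers, that cover $T$.

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in Section~\ref{sec-geom}, and elsewhere depend only on the law in Assumption~\ref{ass}. When proving a probability bound of the form $1-C\exp(-ck)$ we may assume that $n$ is large, since otherwise the bound is vacuous for a suitable $C$.

\subsection{Preliminaries on subgaussian processes}

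We use the following standard facts; see \cite[Chapters 2, 4, 7 and 8]{Vershynin}.
\begin{itemize}
\item[(F1)] For fixed $X$ and $u>0$, we have $|\<G,X\>|\le u\|X\|$ with probability at least $1-2\exp(-cu^2)$. A $q\times q$ matrix whose entries are i.i.d., centered and subgaussian, possibly subject to symmetry, has operator norm at most $C\sqrt q$ with probability at least $1-4\exp(-q)$.
\item[(F2)] (Dudley's inequality.) For a fixed nonempty subset $T$ of the unit ball of $\S^n$ and $u\ge1$, with probability at least $1-2\exp(-u^2)$,
\[
\sup_{X\in T}\<G,X\>\le C\Big(u+\int_0^1\sqrt{\cH(T,\epsilon)}\,d\epsilon\Big).
\]
\item[(F3)] The set $\{W\in\S^q_+:\tr W\le1\}$ has Gaussian width at most $C\sqrt q$. By Sudakov's inequality, its entropy at scale $\epsilon$ is at most $Cq/\epsilon^2$.
\end{itemize}

\subsection{The size of a format}\label{sec-formats}

\begin{definition}
A set $\cR\subseteq\S^n$ has size at most $d$ if, for every $\rho>0$, its intersection with any ball of radius $\rho$ can be covered by at most $2^d$ balls of radius $\rho/2$.
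\end{definition}

Size is invariant under scaling. A set of at most $2^d$ points has size at most $d$, and a union of $N$ sets of size at most $d$ has size at most $d+\log_2N$. Iterating the definition gives
\begin{equation}\label{doubling}
\cH(T,\epsilon)\le\cH(T,\epsilon_0)+d\log(2\epsilon_0/\epsilon)\qquad(T\subseteq\cR,\ 0<\epsilon\le\epsilon_0).
\end{equation}
The next estimate is a routine consequence of classical results. We include its proof because a factor $\log n$ here would weaken our conclusions.

\begin{proposition}\label{prop-poly}
The image $\cR$ of a polynomial map $\Phi:\R^m\to\S^n$ of degree at most $\delta$, where $\delta\ge1$, has size at most $m\log_2(81\delta)$. In particular, the size is at most $8m$ when $\delta=2$, and $\cL_r$ has size at most $8nr$.
\end{proposition}

\begin{proof}
Let $V\subseteq\mathbb C^{n\times n}$ be the Zariski closure of $\Phi(\mathbb C^m)$. It is irreducible of some dimension $q\le m$, and we may assume $q\ge1$. A generic affine subspace of codimension $q$ meets $V$ in $\deg V$ points, all in $\Phi(\mathbb C^m)$. Their preimages are disjoint nonempty algebraic sets whose union is defined by $q$ equations of degree at most $\delta$. By B\'ezout's inequality \cite{Heintz}, this union has at most $\delta^q$ irreducible components. Hence $\deg V\le\delta^q$.

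Let $v_q$ be the volume of the unit ball of $\mathbb C^q$. For $z\in V$ and $\rho>0$, the classical volume bounds for complex algebraic sets \cite[Chapter 3]{Chirka} state that
\[
v_q\rho^{2q}\le\operatorname{vol}_{2q}\big(V\cap B(z,\rho)\big)\le(\deg V)\,v_q\rho^{2q}.
\]
Suppose that $z_1,\dots,z_N\in\cR$ lie in a ball of radius $\rho$ and have pairwise distances greater than $\rho/2$. The balls $B(z_i,\rho/4)$ are disjoint and lie in $B(z_1,9\rho/4)$. Thus $N\le9^{2q}\deg V\le(81\delta)^m$. A maximal such family provides the required cover.
\end{proof}

\section{Geometric properties of $\K_\kappa$}\label{sec-geom}

This section does not involve $G$. We first dominate $X\in\K_\kappa$ by rank-one terms of small $\ell_1$ norm. We then round these terms to integer vectors and select a few of them. Counting the possible selections gives the entropy bound. Throughout, $\kappa\ge1$.

\subsection{Domination by vectors of small $\ell_1$ norm}

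For $M\succeq0$, define the effective dimension $\psi(M):=\tr\big(M(I+M)^{-1}\big)$. It is at most $\rank M$ and at most $\tr M$. Moreover,
\begin{equation}\label{psi}
\psi(M+\Gamma)\le\psi(M)+\tr\Gamma\qquad(\Gamma\succeq0),
\end{equation}
because $\theta\mapsto\psi(M+\theta\Gamma)$ has derivative $\tr\big(\Gamma(I+M+\theta\Gamma)^{-2}\big)\le\tr\Gamma$.

\begin{lemma}\label{lem-dom}
Let $X\in\K_\kappa$, $\lambda>0$ and $s\ge1$. Suppose that $s=1/\lambda$ or that $\rank X\le s$. Then there is a finite sum $M=\sum_jy_jy_j^\top$ with
\[
X\preceq\lambda I+M,\qquad\sum_j\|y_j\|_1^2\le3\kappa\sqrt s,\qquad\psi(M/\lambda)\le2s.
\]
\end{lemma}

\begin{proof}
Put $\omega_i=\|Xe_i\|_1$, so that $\sum_i\omega_i\le\kappa$.

Suppose first that $s=1/\lambda$. Let $U=\{i:\omega_i>s^{-1/2}\}$ and let $V$ be its complement. Then $|U|\le\kappa\sqrt s$. Since $X\preceq2(X_{UU}\oplus X_{VV})$ and $2X_{VV}\preceq\lambda I+sX_{VV}^2$, the first inequality holds for
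\[
M=2X_{UU}\oplus sX_{VV}^2.
\]
For the first block we use its spectral decomposition. A vector supported on $U$ satisfies $\|y\|_1^2\le|U|\|y\|^2$, so this block contributes at most $2|U|\tr X_{UU}\le2\kappa\sqrt s$ to $\sum_j\|y_j\|_1^2$. For the second block we use the columns of $\sqrt s\,X_{VV}$. They contribute at most $s\sum_{i\in V}\omega_i^2\le\kappa\sqrt s$. Finally, $u^2/(1+u^2)\le u/2$ for $u\ge0$ gives
\[
\psi(sM)\le2s\tr X_{UU}+\tfrac s2\tr X_{VV}\le2s.
\]

Suppose next that $\rank X\le s$. After deleting zero rows and columns, $D=\Diag(\omega)$ is invertible. Let $\widehat X=D^{-1/2}XD^{-1/2}$, and let $P$ be the orthogonal projector onto its range. Comparing eigenvalues gives $\widehat X\preceq s^{-1/2}P+s^{1/2}\widehat X^2$. Therefore
\[
X\preceq M:=s^{-1/2}D^{1/2}PD^{1/2}+s^{1/2}XD^{-1}X.
\]
Every unit vector $u$ satisfies $\|D^{1/2}u\|_1^2\le\kappa$. Expanding $P$ in an orthonormal basis of its range shows that the first term contributes at most $\kappa\sqrt s$. The second term is $\sqrt s\sum_i\omega_i^{-1}(Xe_i)(Xe_i)^\top$, and it contributes $\sqrt s\sum_i\omega_i\le\kappa\sqrt s$. Both terms have the same range as $X$, so $\psi(M/\lambda)\le\rank M\le s$.
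\end{proof}

\subsection{Sparse integer bases}

The selection step uses a known identity for determinantal sampling; see Derezi\'nski, Khanna and Mahoney \cite{DKM}. We recall its short proof.

\begin{lemma}\label{lem-dpp}
Let $\Omega=FF^\top$ for a matrix $F$ with $n$ rows. There is a random set $S$ of linearly independent columns of $F$ such that the orthogonal projector $\Pi_S$ onto their span satisfies $\E(I-\Pi_S)=(I+\Omega)^{-1}$. Consequently $\E|S|=\psi(\Omega)$.
\end{lemma}

\begin{proof}
We have $\det(I+\Omega)=\det(I+F^\top F)=\sum_S\det(F_S^\top F_S)$, where the empty set contributes one. Choose $S$ with probability proportional to its term. Appending a column $y$ to $F$ adds the terms $\det(F_S^\top F_S)\|(I-\Pi_S)y\|^2$ to the sum. Hence
\[
1+\E\|(I-\Pi_S)y\|^2=\frac{\det(I+\Omega+yy^\top)}{\det(I+\Omega)}=1+y^\top(I+\Omega)^{-1}y.
\]
This holds for all $y$, which proves the identity. Taking traces gives $\E|S|$.
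\end{proof}

Let $\Z_t:=\{z\in\mathbb Z^n:\|z\|_1\le t\}$.

\begin{lemma}\label{lem-basis}
Under the hypotheses of Lemma~\ref{lem-dom}, let $t=\lceil\kappa/(\lambda\sqrt s)\rceil$. There is a subspace spanned by at most $10s$ vectors of $\Z_t$ whose orthogonal projector $\Pi$ satisfies $\|X-\Pi X\Pi\|\le2\sqrt\lambda$.
\end{lemma}

\begin{proof}
Take $M=\sum_jy_jy_j^\top$ from Lemma~\ref{lem-dom}, with all $y_j\ne0$. We round each $y_j$ by Maurey's method \cite{Pisier}. Let $z_j$ be the sum of $t$ independent vectors, each equal to $\operatorname{sign}(y_{ji})e_i$ with probability $|y_{ji}|/\|y_j\|_1$. Then $z_j\in\Z_t$. The vector $\tilde y_j=\|y_j\|_1z_j/t$ has mean $y_j$, and its covariance matrix has trace at most $\|y_j\|_1^2/t$. Thus
\[
\Omega:=\frac1\lambda\sum_j\E\,\tilde y_j\tilde y_j^\top=\frac{M+\Gamma}{\lambda},\qquad\Gamma\succeq0,\qquad\tr\Gamma\le\frac{3\kappa\sqrt s}{t}\le3\lambda s.
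\]
By \eqref{psi}, $\psi(\Omega)\le5s$. Each expectation is a finite sum, so $\Omega=FF^\top$ for a matrix $F$ whose columns are scalar multiples of vectors in $\Z_t$.

Apply Lemma~\ref{lem-dpp} to $F$. From $X\preceq\lambda(I+\Omega)$ we get $X^{1/2}(I+\Omega)^{-1}X^{1/2}\preceq\lambda I$, and hence
\[
\E\|(I-\Pi_S)X\|^2=\tr\big(X(I+\Omega)^{-1}X\big)\le\lambda\tr X\le\lambda.
\]
The quantity $|S|/(10s)+\|(I-\Pi_S)X\|^2/(2\lambda)$ therefore has mean at most one. Choose an outcome for which it is at most one, and let $\Pi=\Pi_S$. Then $|S|\le10s$ and
\[
\|X-\Pi X\Pi\|^2=\|(I-\Pi)X\|^2+\|\Pi X(I-\Pi)\|^2\le4\lambda.\qedhere
\]
\end{proof}

\subsection{The entropy bound}

\begin{theorem}\label{thm-entropy}
For $\kappa\ge1$ and every positive integer $r$,
\begin{align}
\cH(\K_\kappa,\epsilon)&\le C\left(\frac{\kappa}{\epsilon^3}L\Big(\frac{n\epsilon}{\kappa}\Big)+\frac1{\epsilon^4}\right)&&(0<\epsilon\le1),\label{ent1}\\
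\cH(\K_\kappa\cap\cL_r,\epsilon)&\le\frac C{\epsilon^2}\left(\kappa\sqrt r\,L\Big(\frac n{\kappa\sqrt r}\Big)+r\right)&&(0<\epsilon\le r^{-1/2}).\label{ent2}
\end{align}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-basis} with $\lambda=\epsilon^2/9$, taking $s=1/\lambda$ for \eqref{ent1} and $s=r$ for \eqref{ent2}. Each matrix to be covered lies within $2\epsilon/3$ of a matrix $\Pi X\Pi\succeq0$ of trace at most one.

A vector of $\Z_t$ is a sum of $t$ elements of $\{0,\pm e_1,\dots,\pm e_n\}$, so $\log|\Z_t|\le\log\binom{2n+t}{t}\le CtL(n/t)$. There are at most $|\Z_t|^{10s}$ possible projectors $\Pi$. For each one, (F3) with $q\le10s$ covers the matrices $\Pi X\Pi$ at radius $\epsilon/3$ by at most $\exp(Cs/\epsilon^2)$ balls. The entropy is thus at most
\[
C\big(stL(n/t)+s/\epsilon^2\big).
\]
In the first case, $s=9/\epsilon^2$ and $3\kappa/\epsilon\le t\le4\kappa/\epsilon$. In the second, $\kappa\sqrt r\le t\le10\kappa/(\epsilon^2\sqrt r)$. Substitution gives both bounds.
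\end{proof}

\begin{remark}
The term $\kappa\epsilon^{-3}$ is necessary. Let $s$ be a positive integer with $2s\le N:=\lfloor\kappa\sqrt s\rfloor\le n$. If $P$ is a rank-$s$ orthogonal projector supported on the first $N$ coordinates, then $\|P\|_1\le N\|P\|\le\kappa s$, so $P/s\in\K_\kappa$. These projectors have entropy at least $s(N-s)$ at scale $c\sqrt s$ \cite{Pajor}. Hence $\cH(\K_\kappa,c/\sqrt s)\ge c\kappa s^{3/2}$.
\end{remark}

\section{Construction of feasible solutions}\label{sec-constr}

In this section we find the order of $\opt$ and build the solutions that match our upper bounds. Assumption~\ref{ass} is in force.

\subsection{Perturbing a barycenter}

Let $p_*=\lfloor n/k\rfloor$ in case (C) and $p_*=\lfloor k/2\rfloor$ in case (A). For large $n$, we have $\max\{2,n/(3k)\}\le p_*\le k$. Fix an integer $p$ with $2\le p\le p_*$. We form $2\ell$ disjoint blocks of variables, independently of $G$.
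\begin{itemize}
\item In case (C), $\ell=\lfloor k/2\rfloor$. Each block has $p$ variables, exactly one of which equals one. If $k$ is odd, one further variable is fixed at one. Put $\gamma=1/p$ and $J_j=I_p-ee^\top/p$.
\item In case (A), $\ell=\lfloor k/(2p)\rfloor$. Each block is a $p\times p$ diagonal block of the assignment matrix and holds a permutation matrix. The remaining diagonal entries are fixed at one. Put $\gamma=1/(p-1)$ and $J_j=(I_p-ee^\top/p)\otimes(I_p-ee^\top/p)$.
\end{itemize}
All other variables are zero. Fill the blocks uniformly and independently to obtain a feasible point $x$ of \eqref{BQP}. Its moments $\bar x=\E x$ and $\bar X=\E xx^\top\in\D$ satisfy
\begin{equation}\label{bary}
\bar X=\bar x\bar x^\top+\gamma J,
\end{equation}
where $J$ is the orthogonal projector $J_1\oplus\dots\oplus J_{2\ell}$ extended by zeros. We have $AJ=0$, and $\bar x$ has at most $kp$ nonzeros. For variables $u,v$ in different blocks, $\bar X_{uu}=1/p$ and $\bar X_{uv}=1/p^2$. We write $\off(W)$ for the matrix that keeps the entries of $W$ joining two different blocks and is zero elsewhere.

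\begin{lemma}\label{lem-pert}
With probability at least $1-C\exp(-ck)$, there is $\Delta\in\S^n$ such that
\[
\Delta=\off(\Delta)=J\Delta J,\qquad\|\Delta\|_2\le\frac1p,\qquad\max_{u,v}|\Delta_{uv}|\le\frac1{2p^2},
\]
and such that $a:=\<G,\Delta\>$ satisfies $a\ge ck\sqrt{kp}$ and $|\<G,\bar X\>|\le a/4$.
\end{lemma}

\begin{proof}
Put $N=kp$. In case (C), each block supports $\lfloor p/2\rfloor$ vectors $e_u-e_v$ with disjoint supports. In case (A), it supports $\lfloor p/2\rfloor^2$ vectors $(e_i-e_{i'})\otimes(e_h-e_{h'})$ with disjoint supports. All these vectors lie in the range of $J$. Call those in the first $\ell$ blocks $z_1,\dots,z_q$, and those in the last $\ell$ blocks $z'_1,\dots,z'_q$. Each group of $\ell$ blocks has at least $N/4$ variables, so $N/36\le q\le N$.

The variables $g_{\alpha\beta}=z_\alpha^\top Gz'_\beta$ involve disjoint sets of entries of $G$. They are i.i.d., subgaussian and nonconstant. They are also symmetric, since each has equally many plus and minus signs. Define
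\[
\sigma_{\alpha\beta}=\operatorname{sign}(g_{\alpha\beta}),\qquad
\Delta_0=\sum_{\alpha,\beta}\sigma_{\alpha\beta}\big(z_\alpha z_\beta'^\top+z'_\beta z_\alpha^\top\big),
\]
with $\operatorname{sign}(0)=0$. The entries of $\Delta_0$ lie in $\{0,\pm1\}$, and $\Delta_0=\off(\Delta_0)=J\Delta_0J$. By (F1) and Hoeffding's inequality, with probability at least $1-C\exp(-cN)$,
\[
\|\Delta_0\|_2\le8\|\sigma\|_2\le C_1\sqrt N,\qquad\<G,\Delta_0\>=2\sum_{\alpha,\beta}|g_{\alpha\beta}|\ge cN^2,
\]
where $C_1\ge1$ is a constant. Take $\Delta=\Delta_0/(2C_1p\sqrt N)$. Since $\sqrt N\ge p$, both norm bounds hold, and $a\ge c_1k\sqrt N$ for a constant $c_1>0$. Finally, $\|\bar X\|\le\tr\bar X=k$. By (F1), $|\<G,\bar X\>|\le c_1k\sqrt N/4$ with probability at least $1-2\exp(-cN)$.
\end{proof}

By \eqref{bary}, the matrix $\bar X+\Delta$ belongs to $\D$, and its value is at least $3a/4$. Taking $p=p_*$, and using $\<G,X\>\le k\|G\|_2$ on $\D$, we obtain
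\begin{equation}\label{opt}
ck\sqrt n\le\opt\le Ck\sqrt n\quad\text{with probability at least }1-C\exp(-ck).
\end{equation}
The corresponding spectral upper bound for the densest $k$-subgraph problem appears in \cite[Section 6.3]{Bhaskara}.

\subsection{Reducing the rank}

We reduce the rank by Gaussian sampling, as in \cite{SYZ}. Sampling disturbs the diagonal blocks, so we add a second low-rank term that restores them exactly.

\begin{proposition}\label{prop-lowrank}
There is a constant $C_0$ with the following property. For each integer $2\le p\le p_*$, with probability at least $1-C\exp(-ck)$, some $X\in\D$ vanishes outside the rows and columns in the support of $\bar x$ and satisfies
\[
\rank X\le C_0p^2\log n,\qquad\<G,X\>\ge ck\sqrt{kp}.
\]
\end{proposition}

\begin{proof}
Fix $G$ for which Lemma~\ref{lem-pert} holds and $\|G\|\le\sqrt n\|G\|_2\le Cn$. Put $W=\gamma J+\Delta\succeq0$ and $m=\lceil C_2p^2\log n\rceil$, where $C_2$ is a large constant. Draw independent vectors $w_1,\dots,w_m$ from $N(0,W)$, and set $\widehat W=\frac1m\sum_iw_iw_i^\top$. Let $\widehat W_j$ be its $j$th diagonal block, and let $\mathcal E_1$ be the event that $\widehat W_j\preceq2\gamma J_j$ for all $j$.

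On $\mathcal E_1$, write $\gamma J_j-\frac12\widehat W_j=F_jF_j^\top$, where $F_j$ has $m\ge p^2$ columns. Otherwise put $F_j=0$. Draw further independent Haar orthogonal matrices $O_j\in\R^{m\times m}$. Let $V\in\R^{n\times m}$ equal $F_jO_j$ on the rows of block $j$ and zero outside the blocks. Define
\[
X=\bar X+\off\big(\tfrac12\widehat W+VV^\top\big).
\]

{\it Feasibility.} On $\mathcal E_1$, we have $X=\bar x\bar x^\top+\frac12\widehat W+VV^\top$. Thus $X\succeq\bar x\bar x^\top$ and $\rank X\le2m+1$. Also $\diag(X)=\bar x$. The vectors $w_i$ and the columns of $V$ lie in the range of $J$, so $AX=b\bar x^\top$.

Let $\mathcal E_2$ be the event that, for all $u,v$ in different blocks,
\[
|\widehat W_{uv}-W_{uv}|\le\frac1{2p^2}\quad\text{and}\quad|(VV^\top)_{uv}|\le\frac1{2p^2}.
\]
On $\mathcal E_2$, these entries satisfy $X_{uv}\ge p^{-2}-\frac12p^{-2}-\frac12p^{-2}=0$. All other entries agree with $\bar X$. Hence $X\in\D$ on $\mathcal E:=\mathcal E_1\cap\mathcal E_2$.

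{\it Probability of $\mathcal E$.} The matrix $\widehat W_j/\gamma$ is a standard Gaussian sample covariance in dimension at most $p^2$. It violates its bound with probability at most $2\exp(-cm)$. Since $W_{uu}\le1/p$, Bernstein's inequality bounds the probability of violating the first inequality of $\mathcal E_2$, for a given pair, by $2\exp(-cm/p^2)$. Given the $F_j$, rows of $V$ in different blocks are independent, uniformly oriented, and of squared length at most $1/p$. Concentration on the sphere gives the same bound for the second inequality. For large $C_2$, a union bound yields $\mathbb P(\mathcal E^c)\le n^{-4}$.

{\it Objective value.} Since $\E O_j=0$, we have $\E X=\bar X+\Delta/2$, so $\E\<G,X\>\ge a/4$. Moreover, $\|X\|\le2k+\tr\widehat W$ and $\E(\tr\widehat W)^2\le3(\tr W)^2\le3k^2$. By Cauchy--Schwarz,
\[
\big|\E\big[\<G,X\>\mathbf 1_{\mathcal E^c}\big]\big|\le Cnk\cdot n^{-2}\le a/8
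\]
for large $n$. Some outcome in $\mathcal E$ therefore has $\<G,X\>\ge a/8$.
\end{proof}

\section{Lower bounds on size and rank}\label{sec-main}

\subsection{Chaining}

We work with a general $\kappa$, since this will let us treat infeasible iterates. Put $r_\kappa=(n/\kappa)^2$ and $d_\kappa=nr_\kappa$.

\begin{proposition}\label{prop-chain}
Let $G$ satisfy Assumption~\ref{ass}, and let $\sqrt n\le\kappa\le n$.
\begin{itemize}
\item[(i)] Let $\cR$ be a format of size at most $d$, where $1\le d\le d_\kappa$. With probability at least $1-2\exp(-\min\{d,\kappa\})$,
\[
\sup_{X\in\K_\kappa\cap\cR}\<G,X\>\le C\sqrt n\,(d/d_\kappa)^{1/6}L^{1/2}(d_\kappa/d).
\]
\item[(ii)] Let $r$ be an integer with $1\le r\le r_\kappa$. With probability at least $1-2\exp(-\kappa)$,
\[
\sup_{X\in\K_\kappa\cap\cL_r}\<G,X\>\le C\sqrt n\,(r/r_\kappa)^{1/4}L^{3/2}(r_\kappa/r).
\]
\end{itemize}
\end{proposition}

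\begin{proof}
We first bound the contribution of the coarse scales. For $\kappa/n\le\eta\le1$, put $\epsilon_0=\kappa/(n\eta)$. Then $1/\kappa\le\epsilon_0\le1$, so the first term of \eqref{ent1} dominates on $[\epsilon_0,1]$. Substitute $\epsilon=u\epsilon_0$ and use $L(u/\eta)\le(1+\log u)L(1/\eta)$. Since $\int_1^\infty u^{-3/2}\sqrt{1+\log u}\,du$ is finite, we get
\begin{equation}\label{coarse}
\epsilon_0\sqrt{\cH(\K_\kappa,\epsilon_0)}+\int_{\epsilon_0}^1\sqrt{\cH(\K_\kappa,\epsilon)}\,d\epsilon\le C\sqrt{n\eta L(1/\eta)}.
\end{equation}
For the fine scales, \eqref{doubling} shows that a nonempty subset $T$ of a format of size at most $d$ satisfies
\begin{equation}\label{fine}
\int_0^{\epsilon_1}\sqrt{\cH(T,\epsilon)}\,d\epsilon\le\epsilon_1\sqrt{\cH(T,\epsilon_1)}+C\epsilon_1\sqrt d\qquad(\epsilon_1>0).
\end{equation}

(i) Let $T=\K_\kappa\cap\cR$, which we may assume nonempty, and let $\eta=(d/d_\kappa)^{1/3}$. Then $n\eta=\kappa^{2/3}d^{1/3}\ge\min\{d,\kappa\}$. If $d\ge\kappa$, we have $\eta\ge\kappa/n$ and $\epsilon_0^2d=n\eta$. By \eqref{coarse} and \eqref{fine} with $\epsilon_1=\epsilon_0$, the integral in (F2) is at most $C\sqrt{n\eta L(1/\eta)}$. If $d<\kappa$, then \eqref{fine} with $\epsilon_1=1$ bounds it by $C\sqrt d\le C\sqrt{n\eta}$. In both cases, apply (F2) with $u^2=\min\{d,\kappa\}$.

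(ii) Let $T=\K_\kappa\cap\cL_r$ and $\eta=(r/r_\kappa)^{1/2}$. Then $\epsilon_0=r^{-1/2}$ and $n\eta=\kappa\sqrt r\ge\max\{\kappa,r\}$. For $\epsilon\le\epsilon_0$, \eqref{ent2} gives $\cH(T,\epsilon)\le C\epsilon^{-2}n\eta L(1/\eta)$. With $\epsilon_1=\sqrt\eta\,\epsilon_0$, it follows that
\[
\epsilon_1\sqrt{\cH(T,\epsilon_1)}+\int_{\epsilon_1}^{\epsilon_0}\sqrt{\cH(T,\epsilon)}\,d\epsilon\le C\sqrt{n\eta}\,L^{3/2}(1/\eta).
\]
By Proposition~\ref{prop-poly}, \eqref{fine} applies with $d=8nr$, and its last term is at most $C\sqrt{n\eta}$. Add \eqref{coarse} and apply (F2) with $u^2=\kappa$.
\end{proof}

\subsection{The value attainable at a given size or rank}

\begin{theorem}\label{thm-format}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(i)] For each format $\cR$ of size at most $d$, where $1\le d\le d_*$, with probability at least $1-C\exp(-c\min\{d,k\})$,
\[
\val(\cR)\le C\Big(\frac d{d_*}\Big)^{1/6}L^{1/2}\Big(\frac{d_*}d\Big)\,\opt.
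\]
\item[(ii)] For each $d\ge Ck\log n$, there is a format $\cR$ of size at most $d$ such that, with probability at least $1-C\exp(-ck)$,
\[
\val(\cR)\ge c\min\Big\{1,\frac d{d_*\log n}\Big\}^{1/6}\opt.
\]
It consists of the matrices $RR^\top$, where $R$ has a prescribed number of columns and is supported on a prescribed set of rows.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{prop-chain}(i) to $\cR/k$ with $\kappa=k$, and use $\D/k\subseteq\K_k$ and \eqref{opt}.

For (ii), take $p=\min\{p_*,\lfloor(d/(8C_0k\log n))^{1/3}\rfloor\}$, which is at least two. Let $R$ have $\lfloor C_0p^2\log n\rfloor$ columns and be supported on the rows where $\bar x\ne0$. By Proposition~\ref{prop-poly}, the resulting format has size at most $8C_0kp^3\log n\le d$. Proposition~\ref{prop-lowrank} and \eqref{opt} give $\val(\cR)\ge c\sqrt{kp/n}\,\opt$. The claim follows from $kp_*/n\ge1/3$ and $d_*=k(n/k)^3$.
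\end{proof}

\begin{theorem}\label{thm-rank}
Suppose that Assumption~\ref{ass} holds. For each integer $r$, with probability at least $1-C\exp(-ck)$,
\begin{align*}
\val(\cL_r)&\le C\Big(\frac r{r_*}\Big)^{1/4}L^{3/2}\Big(\frac{r_*}r\Big)\,\opt&&\text{if }1\le r\le r_*,\\
\val(\cL_r)&\ge c\min\Big\{1,\frac r{r_*\log n}\Big\}^{1/4}\opt&&\text{if }r\ge C\log n.
\end{align*}
\end{theorem}

\begin{proof}
The first bound follows from Proposition~\ref{prop-chain}(ii) with $\kappa=k$ and \eqref{opt}. For the second, apply Proposition~\ref{prop-lowrank} with $p=\min\{p_*,\lfloor(r/(C_0\log n))^{1/2}\rfloor\}\ge2$. Together with \eqref{opt}, it gives $\val(\cL_r)\ge c\sqrt{kp/n}\,\opt$, and $k/n=r_*^{-1/2}$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm-format}, any fixed fraction of $\opt$ requires size $\Omega(d_*)$. By Theorem~\ref{thm-rank}, an ordinary BM factor with $O(d_*\log n)$ entries attains a constant fraction. At that level of accuracy, changing the format used in \cite{HTT} can save at most a factor $O(\log n)$. When $k$ is proportional to $n$, we have $r_*=O(1)$, so our bounds are consistent with the low ranks reported there for knapsack problems of large capacity.
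\end{remark}

\subsection{Consequences for RNNAL}

RNNAL enforces nonnegativity only up to a tolerance, and its smoothing strategy \cite[Section 5.2]{HTT} also relaxes the equations through slack variables. Both variants fit the following description. An iterate is a matrix $R\in\R^{n\times r}$ with $\diag(RR^\top)=Re_1$. It determines
\[
S=be_1^\top-AR,\qquad\widehat R=[e_1^\top;R;S;-S],\qquad Y=\widehat R\widehat R^\top.
\]
Without slack variables, $S=0$ and the extra zero rows change no norm. The stopping test of \cite[Section 6]{HTT} with tolerance $\tau$ requires
\begin{equation}\label{stop}
\|Y-Z\|\le\tau(1+\|Y\|+\|Z\|)\quad\text{for some }Z\ge0.
\end{equation}

\begin{corollary}\label{cor-rnnal}
Suppose that Assumption~\ref{ass} holds. For each $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Given $0<\tau\le1/12$, with probability at least $1-C\exp(-ck)$, every iterate satisfying \eqref{stop} and $\<G,RR^\top\>\ge\alpha\,\opt$ has
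\[
r\ge c_\alpha\min\{(n/k)^2,\tau^{-2}\}.
\]
\end{corollary}

\begin{proof}
Put $X=RR^\top$ and $\delta=\|Y-Z\|$. The negative part of $Y$ has norm at most $\delta$. Let $Y_1$ be the part of $Y$ outside its leading block of order $n+1$. Its entries come in pairs of opposite sign, so $\|Y_1\|\le\sqrt2\delta$. It contains four copies of $\pm SS^\top$, so $\|SS^\top\|\le\delta$.

In both cases (C) and (A), there is a vector $w$ with $A^\top w=e$, $b^\top w=k$ and $\|w\|^2\le k$. Hence $e^\top R=ke_1^\top-w^\top S$, and
\[
\tr X=e^\top Re_1\le\|e^\top R\|\le k+\sqrt{k\delta}.
\]
It follows that $\|Y\|\le1+\tr X+\sqrt2\delta\le1+\frac32k+2\delta$. Since $\|Z\|\le\|Y\|+\delta$, \eqref{stop} gives $\delta\le\tau(6k+5\delta)$, so $\delta\le12\tau k\le k$. Therefore
\[
\tr X\le2k,\qquad\|X\|_1\le\|e^\top R\|^2+2n\delta\le4k^2+24\tau kn.
\]
Also $\|X\|_1\le n\tr X$. Thus $X/(2k)\in\K_\kappa$ for $\kappa=\min\{n,2k+12\tau n\}$, and $r_\kappa\ge\min\{r_*,\tau^{-2}\}/196$.

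As $u\to0$, we have $u^{1/4}L^{3/2}(1/u)\to0$. For a small $\beta>0$ depending on $\alpha$, Proposition~\ref{prop-chain}(ii) at rank $\lfloor\beta r_\kappa\rfloor$ and \eqref{opt} therefore exclude $r\le\beta r_\kappa$. If this integer is zero, $r>\beta r_\kappa$ holds trivially.
\end{proof}

For QAP under Assumption~\ref{ass} with $\tau\le n^{-1/2}$, such an iterate has $\Omega(n)$ columns. Forming $RR^\top$ by ordinary dense multiplication then costs $\Omega(n^3)$ operations, the same order as a full eigenvalue decomposition.

\subsection{Structure of the optimal solution}

A solver might also hope to exploit small nullity, or a small number of active nonnegativity constraints. Near $k=\sqrt n$, neither is available.

\begin{corollary}\label{cor-structure}
Suppose that Assumption~\ref{ass} holds, that $k\le2\sqrt n$, and that the cost distribution has a density. With probability at least $1-C\exp(-ck)$, \eqref{DNN} has a unique solution $X$, and:
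\begin{enumerate}
\item $X$ is not the sum of a symmetric matrix of rank at most $cn$ and a symmetric matrix with at most $cn^2$ nonzero entries;
\item $cn\le\rank X\le(1-c)n$;
\item $X$ has at least $cn^2$ positive entries and at least $cn^2$ zero entries.
\end{enumerate}
\end{corollary}

\begin{proof}
For $0<\beta<1$, consider the matrices $UV^\top+VU^\top+S$, where $U,V\in\R^{n\times\lfloor\beta n\rfloor}$ and $S\in\S^n$ has at most $\beta n^2$ nonzeros. There are at most $(3/\beta)^{\beta n^2}$ sparsity patterns. By Proposition~\ref{prop-poly}, this format has size at most $\beta n^2(24+\log_2(3/\beta))$. Since $d_*\ge n^2/4$, Theorem~\ref{thm-format}(i) shows that it contains no optimal solution when $\beta$ is a small constant. This proves the first statement. In particular, an optimal $X$ has rank $\rho>\beta n$ and more than $\beta n^2$ positive entries.

The support function of the compact convex set $\D$ is differentiable almost everywhere. Hence $X$ is almost surely unique, and is an extreme point of $\D$. We now use the dimension count of \cite{Barvinok,Pataki}. Let $Y=[1,x^\top;x,X]$, indexed from zero, and let $z$ be the number of zero entries of $X$. The symmetric matrices $\Delta$ whose range lies in that of $Y$ form a space of dimension $\rho(\rho+1)/2$, and all of them satisfy $[-b,A]\Delta=0$. Impose the linear conditions
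\[
\Delta_{00}=0,\qquad\Delta_{0i}=\Delta_{ii}\ \ (1\le i\le n),\qquad\Delta_{ij}=0\ \text{ whenever }X_{ij}=0.
\]
There are at most $1+n+(z+n)/2$ of them. A nonzero solution would make both $Y\pm\theta\Delta$ feasible for small $\theta$, contradicting extremality. Thus $\rho^2\le z+3n+2$. Together with $\rho>\beta n$ and $z<(1-\beta)n^2$, this proves the remaining statements.
\end{proof}

\section{Conclusion}\label{sec-concl}

For assignment constraints, and for cardinality constraints with $\sqrt n\le k\le n/2$, we have determined up to logarithmic factors how the attainable DNN value depends on rank and on representation size when the costs are i.i.d.\ and subgaussian. A constant fraction of the optimum needs rank $\Omega((n/k)^2)$ and size $\Omega(n^3/k^2)$. The BM factorization reaches both thresholds within a factor $\log n$. For assignment, no format saves more than a constant factor over dense storage.

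These bounds concern representations of the primal matrix. They are not running-time bounds, and they do not apply to a decoder that reads $G$ or to a method that computes only a dual bound. Two questions remain open. One is the exact logarithmic factor in Theorems~\ref{thm-format} and~\ref{thm-rank}. The other is whether rank $\Omega(n)$ is also necessary for random product costs $D\otimes W$, the form of the QAP instances tested in \cite{HTT}. Such costs contain only $O(n)$ random numbers, and our chaining argument does not apply to them.

\end{document}
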